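# Pseudoconvexity of cubic and cubic fractional functions via the edges of a polytope

Claude

*Autonomous unpublished manuscript*

**Summary.** The classical second order condition for generalized convexity requires the Hessian to be positive semidefinite on the directions orthogonal to the gradient. We prove that a cubic polynomial which satisfies this condition along the edges of a full-dimensional polytope satisfies it on the whole polytope. This yields a complete characterization of the pseudoconvex cubics on such a polytope. By the Charnes-Cooper transformation we then study $P/\ell^p$, where $P$ is cubic, $\ell$ is affine and positive, and $p$ is a fixed rational number. For $p\le0$ or $p\ge3$, pseudoconvexity on the interior of a polyhedron given by rational generators is decidable in polynomial time. This covers orthants, simplices and halfspaces. For $0<p<3$ the problem is coNP-hard already on simplices.

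**Keywords** Pseudoconvexity, Fractional Programming, Cubic Functions, Computational Complexity.

**AMS Math. Subj. Class.** 90C26, 90C32, 26B25, 90C60

## 1 Introduction

Pseudoconvexity guarantees that stationary points are global minima, but it is difficult to recognize. The general criteria [13] impose a condition at every point of the domain, so much work has gone into finding classes of functions with a usable test. Martos [14] and Cottle and Ferland [12] settled the case of quadratic functions of nonnegative variables. The ratio of a quadratic function to an affine function, or to its square, is treated in [6, 8].

Carosi and Martein [9] went on to the ratio of a quadratic form to the cube of an affine function. The Charnes-Cooper transformation turns this ratio into a particular cubic polynomial, and they found its canonical form when it is pseudoconvex on the natural halfspace. Their argument raises two questions. Is there a usable test for arbitrary cubics, and on other domains? Does the exponent three have a special role?

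Only partial answers seem to be known.

- Special cubic functions were considered by Schaible [17].
- On the whole space, a quasiconvex polynomial of odd degree depends on a single linear form and can be recognized in polynomial time. For quartics the problem is hard [2].
- The convexity of a cubic on a polytope can be checked at the vertices, because its Hessian is affine [1].
- Chin [11] showed that a homogeneous cubic with nonnegative coefficients is log-concave, equivalently pseudoconcave, on the positive orthant exactly when it is Lorentzian. The latter property has a polynomial-time test [3, 5].

The last result is the closest to ours. We know of no efficient test for a general cubic on an orthant or a simplex.

Our main result, Theorem 2, says that for a cubic on a full-dimensional polytope the second order condition only has to be verified at the points of the edges. The vertices do not suffice. We call this an edge theorem, by analogy with the one for stable polynomials [4]. Theorem 3 deduces a characterization of pseudoconvexity, with no assumption on homogeneity, signs or rank. Both results carry over to a cubic divided by the cube of an affine function.

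We then consider $P/\ell^p$ with $P$ cubic. If $p\le0$ or $p\ge3$, the faces of dimension two suffice (Theorem 4). For fixed rational $p$ in this range we obtain a polynomial-time test on polyhedra given by generators (Theorem 6). If $0<p<3$, no fixed face dimension suffices, and for rational $p$ recognition is coNP-hard. With a quartic numerator it is coNP-hard for every rational $p$ (Theorem 7). Thus, unless $\mathrm P=\mathrm{NP}$, three is the smallest positive exponent for which all cubic numerators can be tested efficiently.

## 2 Preliminary results and notations

We adopt the following conventions.

- A *cubic* is a real polynomial of degree at most three.
- $H_f$, or simply $H$, is the Hessian of $f$, and $\partial_vf=\nabla f^Tv$.
- A vector $v$ is *tangent* at $x$ if $\partial_vf(x)=0$. At a critical point all vectors are tangent.
- A polytope is *solid* if its interior is nonempty.
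- A *polygon* is a polytope $G$ of dimension two. Its relative interior and relative boundary are $\operatorname{ri}G$ and $\partial G$.
- $\ell(x)=b^Tx+b_0$ with $b\ne0$, and $S=\{x\in\mathbb R^n:\ell(x)>0\}$.

**Definition 1.** *A differentiable function $f$ is pseudoconvex on a convex set $C$ if $\nabla f(x)^T(y-x)<0$ whenever $x,y\in C$ and $f(y)<f(x)$. It is quasiconvex on $C$ if its lower level sets in $C$ are convex.*

**Definition 2.** *A point $x$ is bad for a $C^2$ function $f$ if some $v\in\mathbb R^n$, called a witness, satisfies*
$$\nabla f(x)^Tv=0,\qquad v^TH(x)v<0 .$$
*Otherwise $x$ is good.*

Thus the good points are those where the second order condition holds. All directions of $\mathbb R^n$ are allowed, even when $x$ lies on an edge of the domain. We will use three elementary properties.

- **(P1)** A noncritical bad point remains bad under small changes of the point and small $C^2$ changes of the function.
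- **(P2)** If $f$ is quasiconvex on $C$, in particular if it is pseudoconvex, then the interior points of $C$ are good. Conversely, a cubic with no bad point in a convex set is quasiconvex there. Indeed, a nonconstant cubic of one variable has negative second derivative at every local maximum.
- **(P3)** If $u,v$ are tangent at a good point $x$ and $u^TH(x)u=0$, then $u^TH(x)v=0$.

The following criterion is due to Crouzeix and Ferland [13].

**Theorem 1.** *A $C^2$ function on an open convex set is pseudoconvex if and only if every point is good and every critical point is a local minimum.*

For $m(x)=1+c^Tx$, the Charnes-Cooper transformation [10] and its inverse are
$$y=\frac{x}{m(x)},\qquad x=\frac{y}{1-c^Ty}. \tag{1}$$
On $\{m>0\}$ this is a diffeomorphism that sends segments to segments. Hence it preserves polytopes, their faces, bad points and pseudoconvexity (see [7]). It is the identity on $\{m=1\}$. It turns $\ell/m$ into an affine function, and $P/m^3$ into a cubic whenever $P$ is a cubic.

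The next lemma is the basic tool of the paper. It moves a bad point along a line on which the function has a nondegenerate local minimum.

**Lemma 1.** *Let $x$ be bad for a cubic $f$, and let $u$ be tangent at $x$ with $u^TH(x)u>0$. Then*

*i) $x+tu$ is bad for all sufficiently small $|t|$;*

*ii) on at least one of the two half-lines from $x$ with direction $\pm u$, every point $y$ with $f(y)\ge f(x)$ is bad.*

*Proof.* Let $v$ be a witness at $x$. Subtract a multiple of $u$ from $v$ so that $u^TH(x)v=0$. This does not increase $v^TH(x)v$. After rescaling $u$ and $v$,
$$f(x+tu+rv)-f(x)=t^2-r^2+\alpha t^3+\beta t^2r+\gamma tr^2+\delta r^3 .$$
At $y=x+tu$ we have $\partial_uf=t(2+3\alpha t)$ and $\partial_vf=\beta t^2$. Hence $w=-\beta t\,u+(2+3\alpha t)v$ is tangent at $y$, and
$$w^TH(y)w=(2+6\alpha t)\beta^2t^2-4\beta^2t^2(2+3\alpha t)-2(1-\gamma t)(2+3\alpha t)^2 .$$
Since $f(y)-f(x)=t^2(1+\alpha t)$, this reads
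$$w^TH(y)w=-6\beta^2\big(f(y)-f(x)\big)-2(1-\gamma t)(2+3\alpha t)^2. \tag{2}$$
The value at $t=0$ is $-8$, which proves i).

For ii), take a half-line on which $\gamma t\le0$, and let $f(y)\ge f(x)$. Then (2) is negative if $2+3\alpha t\ne0$. If $2+3\alpha t=0$, then $f(y)-f(x)=t^2/3>0$, so (2) is negative unless $\beta=0$. When $\beta=0$, the vector $v$ is itself a witness at $y$. ∎

## 3 The edge theorem and cubic fractional functions

### 3.1 Cubic functions on a polygon

We first prove two facts about cubics of two variables.

**Lemma 2.** *Let $f$ be a cubic on $\mathbb R^2$ and let $G$ be a polygon. If every point of $\partial G$ is good, then every point of $G$ is good.*

*Proof.* By hypothesis, a connected set of bad points that meets $G$ is contained in $G$. For $v\in\mathbb R^2$ put $q_v=\partial_vf$, and let $T_v$ be the constant Hessian of $q_v$. The set
$$\Gamma_v=\{y:\ q_v(y)=0,\ \partial_vq_v(y)<0\}$$
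consists of the points at which $v$ is a witness. Suppose that some $\Gamma_v$ meets $G$. Then it has a bounded connected component.

Choose coordinates $(t,r)$ with $v=(1,0)$, and write $q_v=\alpha t^2+\beta(r)t+\gamma(r)$. If $\alpha=0$, then $\Gamma_v$ is the graph of $t=-\gamma/\beta$ over the unbounded interval $\{\beta<0\}$, which is impossible. Hence $\alpha\ne0$, and $\Gamma_v$ is the graph of
$$t=\frac{-\beta-\sqrt D}{2\alpha}\quad\text{over }\{D>0\},\qquad D=\beta^2-4\alpha\gamma .$$
A bounded component exists only if the coefficient of $r^2$ in $D$ is negative, that is, only if $T_v$ is definite. Since $\Gamma_{-v}=\Gamma_v$, we may assume that $T_v$ is positive definite. Then $\Gamma_v$ is an open half of the ellipse $q_v=0$, cut off by a diameter, and it lies in $G$.

Choose $z$ with $q_v(z)<0$, and $w\ne0$ with $q_w(z)=0$. By the symmetry of third derivatives, $v^TT_ww=w^TT_vw>0$, so $T_w\ne0$. After changing the sign of $w$ if necessary, $T_w$ has a negative eigenvalue. There is therefore a first $\tau^*>0$ at which $T_{v+\tau w}=T_v+\tau T_w$ is singular.

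Put $E_\tau=\{q_{v+\tau w}<0\}$. Every $E_\tau$ contains $z$. For $0\le\tau<\tau^*$ it is the inside of an ellipse, and $\Gamma_{v+\tau w}$ is half of this ellipse. These arcs vary continuously with $\tau$, so their union is connected and lies in $G$. The centre of each ellipse is the midpoint of the ends of its arc, so it lies in $G$ too. By central symmetry, $E_\tau\subset2G-G$ for all $\tau<\tau^*$.

Each point of $E_{\tau^*}$ belongs to $E_\tau$ for $\tau$ near $\tau^*$, so $E_{\tau^*}$ is bounded. But $q_{v+\tau^*w}$ is affine along a kernel direction of its Hessian. Hence $E_{\tau^*}$ contains a half-line from $z$, a contradiction. ∎

**Lemma 3.** *Let $f$ be a cubic on $\mathbb R^2$ for which all points of a neighbourhood of $x$ are good. If $u^TH(x)u=0$ for every $u$ tangent at $x$, then $f$ is a function of one linear form.*

*Proof.* Take $x=0$ and $f(0)=0$. In any linear coordinates $(t,r)$ we have, near the origin,
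$$\Delta=f_{tt}f_r^2-2f_{tr}f_tf_r+f_{rr}f_t^2\ge0. \tag{3}$$
If $\nabla f(0)\ne0$, choose the coordinates so that
$$f=\alpha t^3+r\gamma(t)+r^2(\delta_0+\delta_1t)+\eta r^3,\qquad\gamma(0)=1 .$$
From $\Delta(t,0)=6\alpha t+O(t^2)$ we get $\alpha=0$. Then
$$\Delta=r\gamma\,(\gamma\gamma''-2\gamma'^2)+O(r^2),$$
so $\gamma\gamma''=2\gamma'^2$. Comparing leading coefficients gives $\gamma\equiv1$. Finally $\Delta=-4\delta_1^2r^3+O(r^4)$, so $\delta_1=0$ and $f$ depends only on $r$.

If $\nabla f(0)=0$, then $H(0)=0$ and $f$ is a cubic form. In this case $\Delta$ is an odd polynomial, so it vanishes identically. Unless $f=0$, the first case applies at a nearby noncritical point. ∎

In the next two lemmas $f$ is a cubic on $\mathbb R^n$, $G\subset\mathbb R^n$ is a polygon, and $\Pi$ is its plane. Witnesses need not be parallel to $\Pi$.

**Lemma 4.** *Assume that $f$ is not constant on $G$ and that $x\in\operatorname{ri}G$ is bad. Then there is $y\in\partial G$ such that either $y$ is bad for $f|_\Pi$, or $y$ is bad for $f$ and $f(y)\ge f(x)$.*

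*Proof.* Suppose that there is no such $y$. By Lemma 2 all points of $G$ are good for $f|_\Pi$, so $f$ is quasiconvex on $G$.

Assume first that some $u$ parallel to $\Pi$ is tangent at $x$ and satisfies $u^TH(x)u>0$. Then $x$ is a strict local minimum on the chord of $G$ through $x$ with direction $u$. By quasiconvexity it is a global minimum on this chord. Lemma 1 ii) makes one end of the chord bad, a contradiction.

Otherwise Lemma 3 applies to $f|_\Pi$. Thus $f|_\Pi=\chi(r)$, where $r$ is an affine coordinate with $r(x)=0$ and $\chi$ is a nonconstant polynomial. Let $u\ne0$ be the direction of the lines $r=\text{const}$. Since $\partial_uf=0$ on $\Pi$, the affine map $k(y)=H(y)u$ takes values orthogonal to $\Pi$ for $y\in\Pi$.

By quasiconvexity, $f\ge f(x)$ on one of the two parts into which the line $r=0$ divides $G$. Let $y$ be a point of $\partial G$ in that part with $\chi'(r(y))\ne0$. It is good, so by (P3) the vector $k(y)$ is a multiple of $\nabla f(y)$. As $\nabla f(y)$ is not orthogonal to $\Pi$, we get $k(y)=0$. Such points $y$ affinely span $\Pi$, so $k=0$ on $\Pi$.

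Consequently $f$ and $\nabla f$ are constant on the chord $r=0$. If $v$ is a witness at $x$, the affine function $v^TH(\cdot)v$ is negative at one end of this chord. That end is bad, again a contradiction. ∎

When $f$ is constant on $G$, the boundary may be entirely good. Bad points then appear just off the plane.

**Lemma 5.** *Assume that $f$ is constant on $G$, that $x\in\operatorname{ri}G$ is bad, and that all points of $\partial G$ are good. Let $a\in\partial G$, and let $\tilde f$ be a smooth function near $a$ with $\nabla\tilde f=\nabla f$ on $\Pi$. Then $\nabla f(a)\ne0$. Moreover, if $\nabla f(a)^Te\ne0$, then $a+\varepsilon e$ is bad for $\tilde f$ for all small $\varepsilon>0$.*

*Proof.* For $w\in\mathbb R^n$ let $q_w$ be the restriction of $\partial_wf$ to $\Pi$. At every point of $\Pi$, each $u$ parallel to $\Pi$ is tangent and satisfies $u^THu=0$. Therefore (P3) gives
$$y\in\Pi\text{ good and }q_w(y)=0\quad\Longrightarrow\quad\nabla q_w(y)=0. \tag{4}$$

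Let $v$ be a witness at $x$ and put $\phi=q_v$, so that $\phi(x)=0$. The zero set of $\phi$ contains no line through $x$, since $v$ would be a witness at one end of the corresponding chord. Hence this set is either $\{x\}$ or a nondegenerate conic. In the second case its points are bad by (4). Its component through $x$ then lies in $\operatorname{ri}G$, so it is an ellipse. In both cases, after changing the sign of $v$ if necessary, $\phi$ is a strictly convex quadratic function that is positive on $\partial G$.

For $y\in\partial G$ and any $w$, apply (4) to $w-(q_w(y)/\phi(y))v$. We obtain $\nabla(q_w/\phi)(y)=0$, so $q_w/\phi$ is constant on $\partial G$. A quadratic polynomial vanishing on three distinct lines of a plane is zero. Hence each $q_w$ is a multiple of $\phi$, that is,
$$\nabla f=\phi\,g\quad\text{on }\Pi$$
for a constant vector $g$ with $g^Tv=1$. In particular $\nabla f(a)\ne0$.

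Let $g^Te\ne0$ and let $u$ be parallel to $\Pi$. On $\Pi$ we have $\partial_u\tilde f=0$ and $\partial_e\tilde f=(g^Te)\phi$. Thus $u-\theta e$ is tangent for $\tilde f$ at $a+\varepsilon e$ for some $\theta=\varepsilon\,\partial_u\phi(a)/\phi(a)+O(\varepsilon^2)$. The second derivative of $\tilde f$ in this direction is
$$\varepsilon\,(g^Te)\left[\partial_u^2\phi-\frac{2(\partial_u\phi(a))^2}{\phi(a)}\right]+O(\varepsilon^2).$$

It remains to see that the bracket takes both signs. It is positive if $u\ne0$ and $\partial_u\phi(a)=0$. For $u=x-a$, the polynomial $\phi(a+tu)=\phi_0+\phi_1t+\phi_2t^2$ has a real root, so $\phi_1^2\ge4\phi_0\phi_2$. The bracket is then $2\phi_2-2\phi_1^2/\phi_0\le-6\phi_2<0$. ∎

### 3.2 Pseudoconvexity of a cubic function and of its ratio to the cube of an affine one

**Theorem 2 (Edge theorem).** *Let $f$ be a cubic and let $K\subset\mathbb R^n$ be a solid polytope. If all points of the closed edges of $K$ are good, then all points of $K$ are good.*

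*Proof.* Suppose not, and let $F$ be a face of least dimension that contains a bad point $x$. Then $\dim F\ge2$ and $x\in\operatorname{ri}F$. Take a vertex $a$ of $F$ and a plane $\Pi$ through $a$ and $x$ in the affine hull of $F$. The polygon $G=F\cap\Pi$ has $x$ in its relative interior. Its boundary lies in the proper faces of $F$, so it consists of good points.

By Lemma 4, $f$ is constant on $G$. By Lemma 5, $\nabla f(a)\ne0$. The directions of the edges leaving $a$ span $\mathbb R^n$, so one of them, say $e$, satisfies $\nabla f(a)^Te\ne0$. Lemma 5 with $\tilde f=f$ produces bad points on this edge, a contradiction. ∎

We can now characterize pseudoconvexity on the closed polytope.

**Theorem 3.** *A cubic $f$ is pseudoconvex on a solid polytope $K$ if and only if at least one of the following conditions holds:*

*a) $H$ is positive semidefinite at every vertex of $K$;*

*b) all points of the edges of $K$ are good, and no $x\in K$ satisfies both $\nabla f(x)=0$ and $H(x)=0$.*

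*Proof.* $\Longrightarrow$ By (P2) and (P1), the interior points and the noncritical points of $K$ are good. Let $x\in K$ be critical. If $H(x)=0$, it is good. Otherwise, since $x$ minimizes $f$ on $K$, we have $u^TH(x)u\ge0$ on the open set $\operatorname{int}K-x$, with strict inequality for some $u$. If $x$ were bad, Lemma 1 i) would give bad interior points. So all points of $K$ are good.

If b) fails, then $f(x)=f(x_0)+C(x-x_0)$ for some $x_0\in K$ and some cubic form $C$ that is nonnegative on $K-x_0$. Let $x\in K$ and $u=x-x_0$ satisfy $C(u)>0$. Euler's identity gives
$$H(x)u=2\nabla f(x),\qquad u^TH(x)u=6C(u)>0 .$$
The tangent space at $x$ is therefore the $H(x)$-orthogonal complement of $u$. As $x$ is good, $H(x)$ is positive semidefinite. Such points are dense in $K$ unless $C=0$, so a) holds.

$\Longleftarrow$ Under a), $f$ is convex on $K$ because $H$ is affine.

Under b), all points of $K$ are good by Theorem 2, so $f$ is quasiconvex on $K$. Suppose that $x,y\in K$ satisfy $f(y)<f(x)$ and $\nabla f(x)^Tu\ge0$, where $u=y-x$. We have $f(x+tu)\le f(x)$ on $[0,1]$, and $x$ is good. Hence $\nabla f(x)^Tu=0$ and $u^TH(x)u=0$, so that
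$$f(x+tu)=f(x)-\alpha t^3,\qquad\alpha>0 .$$

If $\nabla f(x)=0$, the same argument applies to all points of $K$ near $y$. The quadratic form of $H(x)$ then vanishes on an open set, so $H(x)=0$, contrary to b).

If $\nabla f(x)\ne0$, the vector $u-\theta\nabla f(x)$ is tangent at $x+tu$ for some $\theta=O(t^2)$. The second derivative in this direction is $-6\alpha t+O(t^2)$. Hence $x+tu$ is bad for small $t>0$, a contradiction. ∎

The last requirement in b) is a linear feasibility problem. Indeed, $H(x)=0$ is a linear system, and $\nabla f$ is constant on its solution set.

**Corollary 1.** *Let $h=P/\ell^3$ with $P$ cubic, and let $K\subset S$ be a solid polytope. Place the origin so that $b_0=1$, and put*
$$f(y)=(1-b^Ty)^3\,P\!\left(\frac{y}{1-b^Ty}\right).$$
*Then Theorem 2 holds for $h$. Moreover, $h$ is pseudoconvex on $K$ if and only if either $H_f$ is positive semidefinite at $a/\ell(a)$ for every vertex $a$, or $h$ satisfies condition b) of Theorem 3.*

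*Proof.* Apply (1) with $m=\ell$. The simultaneous vanishing of the gradient and the Hessian is invariant under diffeomorphisms. ∎

The following examples show that vertices cannot replace edges, and that $K$ must be solid.

*Example 1.* Let $f=x_1^3+x_1+x_2^2$ and $K=[-1,0]\times[0,r]$ with $r>0$. There are no critical points, and the expression in (3) is
$$\Delta=24x_1x_2^2+2(3x_1^2+1)^2 .$$
It is nonnegative on the edges exactly when $r\le2/3$. So $f$ is pseudoconvex on $K$ exactly for these $r$, although it is never convex there. For $r=1$ all four vertices are good, while $(-1/3,1)$ is bad.

*Example 2.* Let $f=x_3(x_1^2+x_2^2-1)$ and $G=[-2,2]^2\times\{0\}$. The bad points of $G$ form the unit circle, which misses the edges.

### 3.3 Pseudoconvexity of the ratio of a cubic function to a power of an affine one

We now study
$$h(x)=\frac{P(x)}{\ell(x)^p},\qquad x\in S, \tag{5}$$
with $P$ cubic and $p$ real. In general no single transformation (1) turns $h$ into a cubic. We use a different one on each level hyperplane of $\ell$. The inequality $f(y)\ge f(x)$ in Lemma 4 then controls the sign of the error.

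**Theorem 4.** *Let $p\le0$ or $p\ge3$, and let $K\subset S$ be a solid polytope. If all points of the faces of $K$ of dimension at most two are good for $h$, then all points of $K$ are good.*

*Proof.* Suppose that a section $L=K\cap\{\ell=s\}$ contains a bad point. Rescaling $\ell$, we may take $s=1$. Let $F$ be a face of $L$ of least dimension that contains a bad point, and place the origin at this point. A face of $L$ of dimension $k$ lies in a face of $K$ of dimension at most $k+1$. Hence $\dim F\ge2$. As in the proof of Theorem 2, choose a vertex $a$ of $F$ and a polygon $G\subset F$ such that $0\in\operatorname{ri}G$, $a\in\partial G$, and all points of $\partial G$ are good for $h$.

Write $\ell=1+\sigma$ with $\sigma=b^Tx$, and set
$$m=1+\frac p3\sigma,\qquad\kappa=\frac{p(p-3)}6\ge0,\qquad\lambda=h(0).$$
Then $m^3/\ell^p=1-\kappa\sigma^2+O(\sigma^3)$. Apply (1) near the hyperplane $b^Tx=0$, which it fixes pointwise. Let $\tilde h$ be the transform of $h$, and let $f_0$ be the cubic obtained from $P/m^3$. We have
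$$\tilde h(y)=f_0(y)\Big(1-\kappa(b^Ty)^2+O\big((b^Ty)^3\big)\Big).$$
On the hyperplane, the cubic $f=f_0-\kappa\lambda(b^Ty)^2$ therefore satisfies
$$\tilde h=f,\qquad\nabla\tilde h=\nabla f,\qquad H_{\tilde h}=H_f-2\kappa(f-\lambda)\,bb^T. \tag{6}$$

By (6), the origin is bad for $f$. Also by (6), a point of $G$ that is bad for $f$ is bad for $h$, provided that $f\ge\lambda$ there or the witness is parallel to $G$. Lemma 4 now forces $f\equiv\lambda$ on $G$. Then $f$ and $h$ have the same bad points in $G$, and Lemma 5 applies with $\tilde f=\tilde h$.

The point $a$ lies on an edge of $K$, and the two-dimensional faces containing this edge affinely span $\mathbb R^n$. So there is a direction $e$ from $a$ into the image of one of these faces with $\nabla f(a)^Te\ne0$. Lemma 5 gives a bad point of $h$ on that face, a contradiction. ∎

For general $p$, the restrictions of $h$ to lines can have degenerate maxima, so the critical points need a separate argument. Call $h$ *planar* if $P$ is a polynomial in $\ell$ and one further linear form.

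**Theorem 5.** *Let $p$ be any real number, let $h$ be nonplanar, and let $U\subset S$ be open and convex. The following are equivalent: $h$ is pseudoconvex on $U$; $h$ is quasiconvex on $U$; all points of $U$ are good.*

*Proof.* Assume that all points are good. By (P2) and Theorem 1, it suffices to show that a critical point is a local minimum. Normalize so that this point is $0$ and $\ell=1+\sigma$ with $\sigma=b^Tx$. Put $\lambda=h(0)$. Near the origin,
$$\ell^p(h-\lambda)=P-\lambda\ell^p=E_2+E_3+\psi(\sigma),\qquad\psi(\sigma)=-\lambda\sum_{j\ge4}\binom pj\sigma^j, \tag{7}$$
where $E_j$ is a form of degree $j$ and $E_2\ge0$. Let $\mu=-\lambda\binom p4$. If $\mu=0$, then $\psi\equiv0$.

We use the following consequence of (P1). If the $A_\varepsilon$ are linear maps tending to $0$, then a local $C^2$ limit of positive multiples of $h\circ A_\varepsilon-\lambda$ has no noncritical bad point.

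Suppose that $E_2=0$. Then $E_3$ is such a limit, and it is nonzero because $h$ is nonplanar. Choose $z$ with $E_3(z)=1$. Both $z$ and $-z$ are good for $E_3$, so its Hessian form at $z$ vanishes on the tangent space. For every tangent $v$ we get
$$E_3(tz+rv)=t^3+r^3E_3(v).$$
Since $(-1,-1)$ is a noncritical bad point of $t^3+r^3$, we must have $E_3(v)=0$. Thus $E_3$ is the cube of a linear form, and $h$ is planar. This contradiction shows that $E_2\ne0$.

Let $Z$ be the kernel of $E_2$. Take $w\in Z$ and $u$ with $E_2(u)=1$. Put
$$\alpha=E_3(w),\qquad\beta=\partial_uE_3(w),\qquad\nu=\mu(b^Tw)^4 .$$
We consider two limits.

- The substitution $x=\varepsilon^2tw+\varepsilon^3ru$ gives the limit $r^2+\alpha t^3$, for which $\Delta=24\alpha tr^2+18\alpha^2t^4$. Hence $\alpha=0$.
- The substitution $x=\varepsilon tw+\varepsilon^2ru$ then gives $r^2+\beta t^2r+\nu t^4$. At $(0,r)$ with $r\ne0$, the second derivative in the tangent direction $(1,0)$ is $2\beta r$, so $\beta=0$. Now $\Delta=48\nu t^2r^2+32\nu^2t^6$, so $\nu\ge0$.

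Decompose $x=w+u$ with $w\in Z$ and $u\in Z^\perp$. The vanishing of $\alpha$ and $\beta$ gives $E_3(x)=O(\|x\|\|u\|^2)$, while $E_2(x)\ge c\|u\|^2$ for some $c>0$. If $\mu\ge0$, then $\psi\ge0$ near $0$. If $\mu<0$, then $b\perp Z$, so $\psi=O(\|u\|^4)$. In either case (7) is nonnegative near the origin. ∎

These results lead to a test. Let $X=\operatorname{conv}V+\operatorname{cone}R$ with $V$ and $R$ finite, and assume that $U=\operatorname{int}X$ is nonempty and contained in $S$. Orthants, simplices and halfspaces have such a description with $O(n)$ generators. Define
$$g=\ell\,\nabla P-pP\,b,\qquad M=\ell^2H_P-p(p-1)P\,bb^T,\qquad Q=\|g\|^2I-gg^T .$$
Then $\nabla h=\ell^{-p-1}g$, and $v^TH_hv=\ell^{-p-2}v^TMv$ for tangent $v$. Hence a point is bad exactly when
$$QMQ\not\succeq0,\qquad\text{or}\qquad g=0\ \text{ and }\ M\not\succeq0. \tag{8}$$

**ALGORITHM** (for $p\le0$ or $p\ge3$)

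**STEP 1.** Compute the linear space $\{u:\ b^Tu=0,\ \partial_uP\equiv0\}$. If its codimension exceeds two, go to STEP 2. Otherwise $h$ is planar: project $X$ along this space, decide Definition 1 for the resulting function of at most two variables, and STOP.

**STEP 2.** Let $c$ be the mean of the points of $V$ plus the sum of the vectors of $R$. Form the list $\mathcal D$ of the vectors $v-c$ with $v\in V$, and of the vectors of $R$.

**STEP 3.** For each triple $d_1,d_2,d_3$ from $\mathcal D$, repetitions allowed, decide whether (8) holds at some point
$$c+t_1d_1+t_2d_2+t_3d_3,\qquad t_i\ge0,\qquad\sum_{i:\ d_i\text{ comes from }V}t_i<1. \tag{9}$$
If it does for some triple, STOP: $h$ is not pseudoconvex on $U$. Otherwise STOP: $h$ is pseudoconvex on $U$.

**Theorem 6.** *Fix a rational $p$ with $p\le0$ or $p\ge3$. For rational data $P,\ell,V,R$ as above, the algorithm decides the pseudoconvexity of $h$ on $U$ in time polynomial in the input length, with the dimension $n$ part of the input.*

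*Proof.* In the planar case $h$ factors through the projection, so STEP 1 is correct.

Let $h$ be nonplanar. Since $c\in U$, all points (9) lie in $U$, and a bad one excludes pseudoconvexity. Suppose that they are all good. For $j\ge2$ let $K_j$ be the convex hull of the points
$$c,\qquad c+(1-1/j)(v-c)\quad(v\in V),\qquad c+jr\quad(r\in R).$$
These are solid polytopes contained in $U$. They cover $U$, because each point of $U$ has the form $c+\theta(x-c)$ with $x\in X$ and $0\le\theta<1$. A point on a face of $K_j$ of dimension at most two is a convex combination of at most three vertices, so it has the form (9). By Theorem 4 all points of $U$ are good, and Theorem 5 gives pseudoconvexity.

For the running time we use the following result [16]. With a fixed number of variables, the real solvability of a Boolean combination of polynomial sign conditions can be decided in time polynomial in the length of the formula, the degrees and the bit sizes.

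This covers STEP 1, where each occurrence of the fixed rational power needs one auxiliary variable. For STEP 3, recall that a symmetric matrix $B$ is positive semidefinite exactly when all coefficients of $\det(\xi I+B)$ are nonnegative. For $B=M$ and $B=QMQ$, these coefficients are polynomials of degree $O(n)$ in $t_1,t_2,t_3$. They can be computed in polynomial time by interpolation. Finally, there are at most $|\mathcal D|^3$ triples. ∎

*Remark 1.* For $p=0$ and $p=3$, pairs can replace triples, by Theorem 2 and Corollary 1. For $p=0$ the condition $U\subset S$ is unnecessary. A quadratic numerator $q$ is also covered for $2\le p<3$, since $q/\ell^p=q\ell/\ell^{p+1}$.

*Remark 2.* The description by generators matters. For a cubic $f$ and an open box $C$, the function $z+f(x)$ is pseudoconvex on $C\times(0,1)$ exactly when $f$ is convex on $C$. This is NP-hard to decide when $C$ is given by its inequalities [1].

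### 3.4 The remaining exponents and quartic numerators

For $0<p<3$ the coefficient $\kappa$ in (6) is negative. We show that the conclusions of the previous subsection then fail as well.

**Theorem 7.**

*i) Let $0<p<3$. For every $d$ there are a function (5) and a solid simplex $K\subset S$ such that all points of the faces of dimension at most $d$ are good, but $h$ is not quasiconvex on $\operatorname{int}K$.*

*ii) For each fixed rational $p$ with $0<p<3$, it is coNP-hard to decide whether (5) is pseudoconvex on the interior of a rational solid simplex in $S$.*

*iii) If $P$ may have degree four, the same problem is coNP-hard for each fixed rational $p$.*

*Proof.* Consider a graph with $N$ vertices, adjacency matrix $A$ and independence number $\alpha$. Let $\Sigma=\{y\in\mathbb R^N:\ y\ge0,\ \sum y_i=1\}$. The theorem of Motzkin and Straus [15] states that
$$\min_{y\in\Sigma}y^T(A+I)y=1/\alpha .$$
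Given $2\le k\le N$, set
$$\rho=3p(3-p)>0,\qquad\theta=\frac2{2k-1},\qquad B=A+(N+1)I\succeq2I .$$
In the variables $y,w\in\mathbb R^N$ and $\sigma,z\in\mathbb R$, define
$$J=y^TBy+\frac{\|w\|^2}{2\rho N}+\sigma\,w^Ty-\frac{\rho\theta}2\sigma^2,$$
$$W=\big(1+(3-p)\sigma\big)^p(1-p\sigma)^{3-p},\qquad F=\frac{z+J}{W}.$$
Observe that $W(0)=1$ and $W''(0)=-\rho$. With $m=1-p\sigma$ we can write
$$F=\frac{(z+J)/m^3}{\big((1+(3-p)\sigma)/m\big)^p}.$$
So (1) turns $F$ into a function of the form (5), and it suffices to argue with $F$.

Identify $\Sigma$ with $\Sigma\times\{0\}$, and let $\varepsilon=N^{-6}$. Let $a$ be the first vertex of $\Sigma$. Let $K$ be the convex hull of $\Sigma$ and of the points $a+\varepsilon e$, where $e$ runs over the unit vectors of the coordinates $y_1,w_1,\dots,w_N,\sigma,z$. This is a solid simplex, and each of its points is within $\varepsilon$ of $\Sigma$. We take $N$ larger than a constant depending on $p$. In particular, both affine functions in $W$ are positive on $K$.

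Since $\partial F/\partial z>0$, there are no critical points. The components $(\eta,\omega,\tau)$ of a tangent vector along $(y,w,\sigma)$ are arbitrary and determine it. Differentiating $FW=z+J$ twice shows that, on tangent vectors, the Hessian form of $F$ is $1/W$ times the form of
$$\mathcal M=\begin{pmatrix}2B&\sigma I&w\\ \sigma I&(\rho N)^{-1}I&y\\ w^T&y^T&-\rho\theta-FW''\end{pmatrix}.$$
At a point of $\Sigma$ we have $F=y^TBy$, and this form equals
$$2\eta^TB\eta+\frac{\|\omega+\rho N\tau y\|^2}{\rho N}+\rho\big(y^T(A+I)y-\theta\big)\tau^2. \tag{10}$$

If $\alpha\ge k$, the last coefficient in (10) is negative at some point of $\Sigma$, because $1/k<\theta$. By (P1) there are bad points in $\operatorname{int}K$, so $F$ is not quasiconvex there.

Now let $y\in\Sigma$ satisfy $y^T(A+I)y\ge1/(k-1)$. The last coefficient in (10) is then at least $\rho/(2N^2)$. The substitution $\omega\mapsto\omega+\rho N\tau y$ has an inverse of norm $O(N)$, so $\mathcal M\succeq c_pN^{-4}I$ at this point. Moving the point by at most $\varepsilon$ changes $\mathcal M$ by at most $C_pN\varepsilon=C_pN^{-5}$ in norm. The positive constants $c_p$ and $C_p$ depend only on $p$. For large $N$, therefore, all points within $\varepsilon$ of such a $y$ are good.

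If $\alpha<k$, this applies to all of $K$, and $F$ is pseudoconvex on $\operatorname{int}K$ by Theorem 1. Thus pseudoconvexity is equivalent to $\alpha<k$. The construction takes polynomial time, which proves ii).

For i), take $A=0$ and $k=N\ge d+2$. Then $\alpha=k$, so $F$ is not quasiconvex on $\operatorname{int}K$. A face of $K$ of dimension at most $d$ has at most $N-1$ vertices. Each of its points is therefore within $\varepsilon$ of a proper face of $\Sigma$. There $\|y\|^2\ge1/(N-1)$, so the point is good.

For iii), recall that deciding the convexity of a quartic form $q$ is coNP-hard [2]. Consider $h=(z+q(y))/s^p$. Take a solid simplex in $\{s>0\}$ with an interior point where $y=0$. Translate it along the $z$ axis so that $p(p-1)(z+q(y))\le0$ on it; a translation of polynomial bit size suffices. The function $h$ has no critical points. On tangent vectors, parametrized by their components $(\eta,\tau)$ along $(y,s)$, its Hessian form is a positive multiple of
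$$\eta^TH_q(y)\eta-p(p-1)\frac{z+q(y)}{s^2}\tau^2 .$$
By Theorem 1 and the homogeneity of $q$, the function $h$ is pseudoconvex on the interior of the simplex exactly when $q$ is convex. ∎

## References

1. Ahmadi AA, Hall G (2020) On the complexity of detecting convexity over a box. Mathematical Programming 182:429-443
2. Ahmadi AA, Olshevsky A, Parrilo PA, Tsitsiklis JN (2013) NP-hardness of deciding convexity of quartic polynomials and related problems. Mathematical Programming 137:453-476
3. Anari N, Liu K, Oveis Gharan S, Vinzant C (2024) Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. Proceedings of the American Mathematical Society 152:1969-1981
4. Bartlett AC, Hollot CV, Huang L (1988) Root locations of an entire polytope of polynomials: it suffices to check the edges. Mathematics of Control, Signals and Systems 1:61-71
5. Brändén P, Huh J (2020) Lorentzian polynomials. Annals of Mathematics 192:821-891
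6. Cambini A, Crouzeix JP, Martein L (2002) On the pseudoconvexity of a quadratic fractional function. Optimization 51
7. Cambini A, Martein L, Schaible S (2005) Pseudoconvexity under the Charnes-Cooper transformation. Pacific Journal of Optimization
8. Carosi L, Martein L (2004) On the pseudoconvexity and pseudolinearity of some classes of fractional functions. Report n. 247, Department of Statistics and Applied Mathematics, University of Pisa
9. Carosi L, Martein L (2005) Some classes of pseudoconvex fractional functions via the Charnes-Cooper transformation. Report n. 270, Department of Statistics and Applied Mathematics, University of Pisa
10. Charnes A, Cooper WW (1962) Programming with linear fractional functionals. Naval Research Logistics Quarterly 9:181-186
11. Chin T (2024) Real stability and log concavity are coNP-hard. arXiv:2405.00162
12. Cottle RW, Ferland JA (1971) On pseudo-convex functions of nonnegative variables. Mathematical Programming 1:95-101
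13. Crouzeix JP, Ferland JA (1982) Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons. Mathematical Programming 23:193-205
14. Martos B (1971) Quadratic programming with a quasiconvex objective function. Operations Research 19:87-97
15. Motzkin TS, Straus EG (1965) Maxima for graphs and a new proof of a theorem of Turán. Canadian Journal of Mathematics 17:533-540
16. Renegar J (1992) On the computational complexity and geometry of the first-order theory of the reals, Part I. Journal of Symbolic Computation 13:255-299
17. Schaible S (1973) Quasi-concavity and pseudo-concavity of cubic functions. Mathematical Programming 5:243-247
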